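# The Price of the Formal Posterior in Estimating the Discrepancy of an Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Blasi and Walker (2013) estimate the ratio between a sampling density and its Kullback–Leibler projection on a parametric family. They use a two-stage update in place of the formal semi-parametric posterior. We determine how well the formal posterior can do under the best nonparametric prior. The setting is an exponential family on a compact interval which misspecifies the law of its sufficient statistic, with the parametric and nonparametric components independent a priori. No sequence of priors gives an $L_q$ contraction rate faster than $n^{-\gamma(q)}$, where $\gamma(q)=\max\{1/(q+1),\,2/(q+4),\,1/4\}$, even if the sampling density is known up to one real parameter. Priors depending on $n$ attain this rate, up to an arbitrarily slowly diverging factor, uniformly over Hölder classes of smoothness at least $3/2$. In Hellinger distance the formal posterior cannot beat $n^{-1/3}$, while the two-stage update with a suitable Gaussian process prior has rate $n^{-\beta/(2\beta+1)}$ at smoothness $\beta$.

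**Keywords:** Bayesian nonparametrics, Cut posterior, Lindeberg method, Lower bounds, Misspecification, Posterior contraction rate, Random energy model

## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from a density $f_0$, and let $f_{\theta_0}$ be the Kullback–Leibler projection of $f_0$ on a family $\{f_\theta\}$. The lack of fit is described by the correction function $C_0=f_0/f_{\theta_0}$. To estimate it, De Blasi and Walker (2013) put independent priors on $\theta$ and on a positive function $W$, and set

$$
C(x;\theta,W)=\frac{W(x)}{\int f_\theta W},\qquad f_{\theta,W}(x)=f_\theta(x)\,C(x;\theta,W).\tag{1}
$$

The pair $(\theta,W)$ is not identified. They therefore update $\theta$ in the parametric model alone, update $W$ given $\theta$, and prove $L_1$-consistency at $C_0$. Their case against the formal posterior rests on its interpretation and on simulations. This leaves open whether a better prior on $W$ would make the departure from Bayes' rule unnecessary.

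The two-stage update is a cut posterior; see Liu et al. (2009), and Moss and Rousseau (2024) for contraction rates. Similar confounding occurs in the regression model of Kennedy and O'Hagan (2001). There Tuo and Wu (2016) find that a Gaussian process discrepancy leads to a prior-dependent limit for the estimated parameter. Plumlee (2017) responds with an orthogonality constraint on the discrepancy, and Gu et al. (2022) with a rescaled prior. Andrews et al. (2026) show that posterior concentration at pseudo-true values is fragile in minimum distance problems. As for lower bounds on contraction rates, Castillo (2008) treats Gaussian priors, and Hoffmann et al. (2015) derive limits from the statistical experiment and the loss. The bound proved here covers every prior on $W$, and it holds in an experiment where $C_0$ can be estimated at rate $n^{-1/2}$.

For exponential families with a misspecified sufficient statistic, we show that the best $L_q$ exponent for the formal posterior of $C$ is

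$$
\gamma(q)=\begin{cases}1/(q+1),&1\le q\le2,\\ 2/(q+4),&2\le q\le4,\\ 1/4,&4\le q\le\infty.\end{cases}\tag{2}
$$

The lower bound holds on average along a smooth curve of sampling densities. The upper bound holds uniformly over sufficiently smooth Hölder classes, for priors that depend on $n$. Thus the lack of identifiability does not rule out consistency, but it does impose a limit on the rate which no amount of smoothness removes.

Section 2 defines the two updates and gives a rate for the two-stage one. Section 3 proves the lower bound, and Section 4 constructs priors that attain it. Section 5 discusses the scope of the results.

## 2 Posterior Updating

Let $I=[0,1]$. We write $\|\cdot\|_q$ for the $L_q(I)$ norm and $h(f,g)=\|\sqrt f-\sqrt g\|_2$ for nonnegative $f,g$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the total variation norm of a measure, and $\lesssim$ is inequality up to a constant. We abbreviate $C(\cdot;\theta,W)$ to $C$. The assumptions are as follows.

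A1) $f_\theta=\exp\{\theta\cdot T-A(\theta)\}$, where $T:I\to\mathbb R^d$ is continuous and $1,T_1,\dots,T_d$ are linearly independent. The set $\Theta\subset\mathbb R^d$ is bounded, open and convex. The prior density $\pi$ is fixed, and is bounded, continuous and positive on $\Theta$.

A2) $f_0$ is continuous and positive, and $\theta_0=\theta(f_0)\in\Theta$. Here $\theta(f)$ is the Kullback–Leibler minimizer, which solves $\nabla A(\theta)=\int Tf$.

Let $\Lambda_n$ be any Borel probability measure on the positive continuous functions on $I$. The formal posterior is

$$
\tilde\Pi(d\theta,dW\mid X_{1:n})\propto\pi(\theta)\,d\theta\,\Lambda_n(dW)\prod_{i=1}^nf_{\theta,W}(X_i).\tag{3}
$$

The two-stage update $\Pi(\cdot\mid X_{1:n})$ has the same conditional law of $W$ given $\theta$, but its $\theta$-marginal is proportional to $\pi(\theta)\prod_if_\theta(X_i)$.

Put $\bar T=n^{-1}\sum_iT(X_i)$, and for a density $g$ let $g_\zeta$ be the density proportional to $ge^{\zeta\cdot T}$. If $\|\log g\|_\infty$ and $\|\zeta\|$ are bounded, the covariance matrix of $T$ under $g_\zeta$ has eigenvalues bounded away from zero and infinity. Hence

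$$
\Big\|\int Tg_\zeta-\int Tg_{\zeta'}\Big\|\asymp\|\zeta-\zeta'\|.\tag{4}
$$

We also use two facts from Ghosal et al. (2000, Lemma 8.1 and Theorem 7.1). Let $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, let the data come from $f$, and integrate $\prod_i(p/f)(X_i)$ against a prior on densities $p$. With probability tending to one, uniformly in $f$:

(a) The integral over a set of prior mass $e^{-O(n\epsilon_n^2)}$ on which $\|\log(p/f)\|_\infty\lesssim\epsilon_n$ is at least $e^{-O(n\epsilon_n^2)}$.

(b) If $\mathcal P_n$ is covered by $e^{O(n\epsilon_n^2)}$ Hellinger balls of radius $O(\epsilon_n)$, the integral over $\{p\in\mathcal P_n:h(p,f)>K\epsilon_n\}$ is at most $e^{-cn\epsilon_n^2}$. Here $c$ is arbitrary and $K$ is large enough, depending on $c$.

As a benchmark, we show that the two-stage update has the usual Gaussian process rate. The argument is a standard one; compare Moss and Rousseau (2024). Let $W=\Psi(Z)$, where $\log\Psi$ is Lipschitz and $Z$ is a centered Gaussian process with continuous paths and reproducing kernel Hilbert space $\mathbb H$. Suppose that $\Psi(z_0)\propto C_0$ for some $z_0$ in the support of $Z$, and put

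$$
\varphi(\epsilon)=\inf\{\|y\|_{\mathbb H}^2:\|y-z_0\|_\infty<\epsilon\}-\log P(\|Z\|_\infty<\epsilon).
$$

**Proposition 1.** *Assume A1) and A2). If $\epsilon_n\to0$, $n\epsilon_n^2/\log n\to\infty$ and $\varphi(\epsilon_n)\le n\epsilon_n^2$, then $\Pi\{h(C,C_0)>K\epsilon_n\mid X_{1:n}\}\to0$ in probability for some $K$.*

*Proof.* By van der Vaart and van Zanten (2008, Theorem 2.1), $P(\|Z-z_0\|_\infty<2\epsilon_n)\ge e^{-n\epsilon_n^2}$. Moreover, for each $c>1$ there are sets of probability at least $1-e^{-cn\epsilon_n^2}$ that are covered by $e^{6cn\epsilon_n^2}$ sup norm balls of radius $3\epsilon_n$. The map $(\theta,z)\mapsto\log f_{\theta,\Psi(z)}$ is Lipschitz in the sup norm.

Let $N(\theta)$ and $D(\theta)$ be the prior integrals of $\prod_i(f_{\theta,W}/f_0)(X_i)$ over $\{W:h(f_{\theta,W},f_0)>K\epsilon_n\}$ and over all $W$. By (b) and Markov's inequality, $\int N\pi\le e^{-cn\epsilon_n^2}$ with probability tending to one, for any $c$ and $K$ large.

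If $\|Z-z_0\|_\infty<2\epsilon_n$ and $\|\theta-\theta_0\|\le\epsilon_n$, the $\theta$-gradient $n(\bar T-\int Tf_{\theta,W})$ of the log likelihood is $O(n\epsilon_n)$ with probability tending to one. So (a), applied at $\theta_0$, gives $\inf_{\|\theta-\theta_0\|\le\epsilon_n}D(\theta)\ge e^{-c'n\epsilon_n^2}$ for a fixed $c'$.

By Taylor expansion, the parametric posterior concentrates on $\|\theta-\theta_0\|\le\epsilon_n$ and has density at most $O_P(n^{d/2})\pi$. Taking $c>c'$, we find that $h(f_{\theta,W},f_0)\le K\epsilon_n$ and $\|\theta-\theta_0\|\le\epsilon_n$ with $\Pi$-probability tending to one. Since $C=f_{\theta,W}/f_\theta$, the claim follows. □

Suppose $T$ and $\log f_0$ belong to the Hölder space $\mathcal C^\beta$. The logistic link and the modified Riemann–Liouville process of order $\beta$ then give $\epsilon_n\asymp n^{-\beta/(2\beta+1)}$ (van der Vaart and van Zanten 2008, Theorem 4.3).

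## 3 Lower Bounds

We require misspecification in the following sense.

A3) The laws of $T(X)$ under $f_0$ and under $f_{\theta_0}$ differ.

If $T$ is injective, this only says that $f_0\ne f_{\theta_0}$. For $a\in\mathbb R^d$ and $|t|\le1$ define

$$
p_t\propto f_0e^{ta\cdot T},\qquad\theta_t=\theta(p_t),\qquad C_t=p_t/f_{\theta_t},\qquad s_t=\theta_t-ta,
$$

and let $E_t$ be expectation for a sample from $p_t$. If $s_t$ were constant for all small $a$, the cumulant generating functions of $T$ under $f_0$ and $f_{\theta_0}$ would have the same gradient near zero, contradicting A3). We therefore fix $a$, as small as we please, such that $\theta_t\in\Theta$ for $|t|\le1$ and $s_t$ is not constant. By analyticity, $\dot s_t=0$ for at most finitely many $t\in[-1,1]$.

When the data come from $p_t$, write $\theta=s+ta$ and $\omega=(s,W)$. The likelihood ratio is

$$
V_{t,\omega}=\frac{f_{s+ta,W}}{p_t}=\frac{f_{s,W}/f_0}{\int p_t\,f_{s,W}/f_0}.\tag{5}
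$$

It depends on $t$ only through its normalizing constant, whereas the target $s_t$ moves with $t$. The posterior can follow the target only through the effect of $t$ on the size of the noise in the likelihood.

The next lemma bounds this effect. We use Lindeberg's replacement method, as applied to Gibbs measures by Carmona and Hu (2006), to exchange a change of sampling density for an exponential tilt of the posterior. The tilt is then controlled by convexity and averaging, a device familiar from Ghirlanda and Guerra (1998).

**Lemma 1.** *Let $\rho_z$, $|z|\le2$, be densities on $I$ such that $\rho_z$, $1/\rho_z$ and the first two $z$-derivatives of $\rho_z$ are bounded by $K$. Let $\nu$ be a probability measure for $\omega$, and let $u_\omega(x)$ be measurable with*

$$
|u_\omega|\le1,\qquad\int u_\omega^2\le\kappa_2,\qquad\int|u_\omega|^3\le\kappa_3.
$$

*Let $m\ge0$ be an integer. Let $D_z(\omega)$ be bounded, with first two $z$-derivatives bounded by some $H\ge m\kappa_2$. Put $\xi_z=u-\int\rho_zu$, and let $\bar G_z$ be the expectation of the probability measure proportional to*

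$$
\exp\Big\{D_z(\omega)+\sum_{j=1}^m\xi_{z,\omega}(Y_j)\Big\}\nu(d\omega),\qquad Y_j\overset{iid}\sim\rho_z.\tag{6}
$$

*Then, for $0<\Delta\le1$ and with a constant depending only on $K$,*

$$
\int_{-1}^1\|\bar G_{z+\Delta}-\bar G_{z-\Delta}\|\,dz\lesssim\sqrt{\mathcal E},\qquad\mathcal E=m\Delta\kappa_3+\Delta^2H.
$$

*Proof.* We may assume $\mathcal E\le1$. Let $\mathcal Z_z$ be the total mass of (6) and $F(z)=E\log\mathcal Z_z$. Fix $|z|\le1$ and define

$$
\chi=\frac{\dot\rho_z}{2\rho_z}\,\xi_z-\frac12\int\dot\rho_z\xi_z,\qquad\xi^\pm=\xi_z\pm\Delta\chi.
$$

The functions $\xi^\pm$ are bounded and are centered under $\rho_z$. Also $\int|\xi^\pm_\omega-\xi_{z\pm\Delta,\omega}|^3\lesssim\Delta^3\kappa_3$. For all $\omega,\omega'$, both $\int\rho_z\xi^\pm_\omega\xi^\pm_{\omega'}$ and $\int\rho_{z\pm\Delta}\xi_{z\pm\Delta,\omega}\xi_{z\pm\Delta,\omega'}$ equal

$$
\int(\rho_z\pm\Delta\dot\rho_z)\,\xi_{z,\omega}\xi_{z,\omega'}+O(\Delta^2\kappa_2).\tag{7}
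$$

Let $\langle\cdot\rangle$ be expectation under any probability measure for $\omega$, and put $|y|_3=\langle|y|^3\rangle^{1/3}$. Let $\Phi(y)$ be either $\log\langle e^y\rangle$ or $\langle\phi e^y\rangle/\langle e^y\rangle$, where $|\phi|\le1$. The derivatives of $\Phi$ are joint cumulants under the measure tilted by $e^y$. For uniformly bounded $y$, Hölder's inequality bounds the third derivative in directions $y_1,y_2,y_3$ by a constant times $|y_1|_3|y_2|_3|y_3|_3$. Consequently

$$
\Phi(y)=\Phi(0)+\Phi'(0)y+\iint y(\omega)y(\omega')\,\varsigma(d\omega,d\omega')+R(y),
$$

where the signed measure $\varsigma$ has $\|\varsigma\|\lesssim1$, and

$$
|R(y)|\lesssim|y|_3^3,\qquad|R(y)-R(y')|\lesssim(|y|_3+|y'|_3)^2|y-y'|_3.
$$

Compare $\int\rho_{z\pm\Delta}\Phi(\xi_{z\pm\Delta})$ with $\int\rho_z\Phi(\xi^\pm)$. The linear terms vanish, and the quadratic terms differ by $O(\Delta^2\kappa_2)$ by (7). The remainders differ by at most

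$$
\int|\rho_{z\pm\Delta}-\rho_z|\,|R(\xi_{z\pm\Delta})|+\int\rho_z\,|R(\xi_{z\pm\Delta})-R(\xi^\pm)|\lesssim\Delta\kappa_3,
$$

by Hölder's inequality and Fubini's theorem.

Now take a single sample $Y_j\sim\rho_z$. Let $\mathcal Z^\pm$ be the total mass, and $G^\pm$ the normalization, of

$$
\exp\Big\{D_z\pm\Delta\dot D_z+\sum_j\xi^\pm(Y_j)\Big\}\nu.
$$

Starting from (6) at $z\pm\Delta$, replace $D_{z\pm\Delta}$ by its linearization. This changes the exponent by $O(\Delta^2H)$. Then replace the $m$ summands one at a time, applying the comparison above conditionally on all the others. We obtain

$$
|E\log\mathcal Z^\pm-F(z\pm\Delta)|+\|EG^\pm-\bar G_{z\pm\Delta}\|\lesssim\mathcal E.\tag{8}
$$

The same replacement with $\xi_z$ in place of $\xi^+$ changes the covariances by $O(\Delta\kappa_2)$. Since $\int|u_\omega|^3\le\kappa_2$, it gives

$$
|F(z+\Delta)-F(z)|\lesssim\Delta H\qquad\text{whenever }z,z+\Delta\in[-2,2].\tag{9}
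$$

The Hellinger affinity of $G^+$ and $G^-$ is exactly $\mathcal Z_z/\sqrt{\mathcal Z^+\mathcal Z^-}$. Hence $\|G^+-G^-\|^2\le4\log(\mathcal Z^+\mathcal Z^-/\mathcal Z_z^2)$. Taking expectations and using (8),

$$
\|\bar G_{z+\Delta}-\bar G_{z-\Delta}\|^2\le8\{F(z+\Delta)-2F(z)+F(z-\Delta)\}+O(\mathcal E).
$$

The integral of the second difference over $[-1,1]$ telescopes into two integrals of first differences over intervals of length $\Delta$. By (9) it is $O(\Delta^2H)$. The Cauchy–Schwarz inequality completes the proof. □

For measurable sets $\Omega_n$ of pairs $\omega$, put $v=V_{t,\omega}-1$ and

$$
\kappa_2=\sup\int(|v|\wedge v^2),\qquad\kappa_3=\sup\int(|v|\wedge|v|^3),\qquad\kappa_*=\sup\int|v|\,1\{|v|>1/2\}.
$$

The suprema are over $\omega\in\Omega_n$ and $|t|\le1$. Note that $\kappa_*\le4\kappa_3\le4\kappa_2\lesssim1$ and $\int|v|\lesssim\sqrt{\kappa_2}$.

**Proposition 2.** *Assume A1), A2) and $\dot s_0\ne0$. There is $t_0>0$ such that, if $\delta_n\to0$ and*

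$$
n\delta_n\kappa_3+n\delta_n^2\kappa_2(1+n\kappa_*)\to0,\tag{10}
$$

*then, for every sequence $\Lambda_n$,*

$$
\int_{-t_0}^{t_0}E_t\tilde\Pi\{(\theta-ta,W)\in\Omega_n,\ \|\theta-\theta_t\|\le\delta_n\mid X_{1:n}\}\,dt\to0.
$$

*Proof.* Take $\varrho>0$ such that the closed ball of radius $2\varrho$ around $\theta_0$ lies in $\Theta$. Take $t_0\le1/3$ so small that on $[-3t_0,3t_0]$ we have $\|ta\|\le\varrho$, $\|s_t-\theta_0\|\le\varrho/2$ and $\|s_t-s_{t'}\|\gtrsim|t-t'|$. We may intersect $\Omega_n$ with $\{\|s-\theta_0\|\le\varrho\}$, and assume that it has positive $ds\,\Lambda_n(dW)$ measure. Let $\nu_n$ be the normalized restriction of this measure to $\Omega_n$, and let $\bar\Gamma_t$ be the $E_t$-expectation of the probability measure proportional to $\prod_iV_{t,\omega}(X_i)\,\nu_n(d\omega)$.

On $\Omega_n$ the factor $\pi(s+ta)$ is bounded above and below. So the integrand in the statement is at most a constant times $\bar\Gamma_t(B_t)$, where $B_t=\{\|s-s_t\|\le\delta_n\}$. Let $\delta$ be a fixed multiple of $\delta_n$ such that $B_t\cap B_{t'}=\emptyset$ when $|t-t'|\ge2\delta$. We claim that

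$$
\int_{-2t_0}^{2t_0}\|\bar\Gamma_{t+\delta}-\bar\Gamma_{t-\delta}\|\,dt\to0.\tag{11}
$$

Granting this, for each fixed integer $L$,

$$
\int_{-t_0}^{t_0}\bar\Gamma_t(B_t)\,dt\le\frac1L\int_{-2t_0}^{2t_0}\sum_{k=1}^L\bar\Gamma_t(B_{t+2k\delta})\,dt+o(1)\le\frac{4t_0}L+o(1),\tag{12}
$$

which proves the proposition.

Lemma 1 does not apply directly, because $\log V$ may be unbounded. We apply it on short blocks of $t$, across which most of the sample can be held fixed. By (10), $\lambda_n=(1+n\kappa_*)(\delta+n\delta^2\kappa_2)\to0$. The block length $\ell=\sqrt{\lambda_n}/(1+n\kappa_*)$ then satisfies

$$
\ell\to0,\qquad n\ell\kappa_*\to0,\qquad\delta/\ell\to0,\qquad n\delta^2\kappa_2/\ell\to0.\tag{13}
$$

Fix $|t_*|\le2t_0$. Let $\eta=K_0\ell$ for a large constant $K_0$, and define $\rho_z$ by

$$
p_{t_*+\ell z}=(1-\eta)p_{t_*}+\eta\rho_z,\qquad|z|\le2.
$$

These densities satisfy the conditions of Lemma 1. Up to ordering, a sample from $p_{t_*+\ell z}$ consists of $m\sim\mathrm{Bin}(n,\eta)$ points $Y_j$ from $\rho_z$ and $n-m$ points from $p_{t_*}$. With $v=V_{t_*,\omega}-1$, formula (5) gives

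$$
V_{t_*+\ell z,\omega}=\frac{1+v}{1+\eta\int\rho_zv}.
$$

Condition on $m$ and on the $n-m$ points from $p_{t_*}$, and absorb their factors $1+v(X_i)$ into $\nu_n$. After normalization this gives a probability measure $\nu$ that does not depend on $z$.

Let $\bar v$ be $v$ truncated to $[-1/2,1/2]$. Replace each factor $1+v(Y_j)$ by $1+\bar v(Y_j)$, one at a time. Let $\langle\cdot\rangle$ refer to the normalized measure formed from all the other factors, which is independent of $Y_j$. Since $1+\bar v\ge1/2$, one replacement changes the normalized measure by at most $4\langle|v-\bar v|(Y_j)\rangle$. The expected total change is therefore $O(m\kappa_*)$.

The resulting measure has the form (6), with $u=\log(1+\bar v)$ and

$$
D_z=(m-n\eta)\int\rho_zu+n\eta\int\rho_z(u-v)+n\{y_z-\log(1+y_z)\},\qquad y_z=\eta\int\rho_zv.
$$

We have $|u|\le1$, $\int u^2\lesssim\kappa_2$, $\int|u|^3\lesssim\kappa_3$ and $\int|u-v|\lesssim\kappa_2$. Also $y_z$ and its first two derivatives are $O(\eta\sqrt{\kappa_2})$. So we can take $H$ to be a constant times $|m-n\eta|\sqrt{\kappa_2}+(m+n\eta)\kappa_2$, and then $EH\lesssim1+n\ell\kappa_2$. Apply Lemma 1 with $\Delta=\delta/\ell$ and remove the conditioning:

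$$
\frac1\ell\int_{t_*-\ell}^{t_*+\ell}\|\bar\Gamma_{t+\delta}-\bar\Gamma_{t-\delta}\|\,dt\lesssim n\ell\kappa_*+\Big(n\delta\kappa_3+\frac{\delta^2}{\ell^2}+\frac{n\delta^2\kappa_2}\ell\Big)^{1/2}.
$$

The right side does not depend on $t_*$ and tends to zero by (10) and (13). Summing over $O(1/\ell)$ blocks gives (11). □

To pass from $\theta$ to $C$ we need one more lemma.

**Lemma 2.** *Assume A1) and A2). If $r_n\to0$ and $nr_n^2/\log n\to\infty$, there is $K$ such that, uniformly in $|t|\le1$ and in $\Lambda_n$,*

$$
E_t\tilde\Pi\{\|C-C_t\|_1\le r_n,\ \|\theta-\theta_t\|>Kr_n\mid X_{1:n}\}\to0.
$$

*Proof.* Condition on $W$. The scale of $W$ is irrelevant, so we may assume $\|W-C_t\|_1\le r_n$. The conditional density of $\theta$ is proportional to $\pi e^{nl}$, where $l(\theta)=\theta\cdot\bar T-\log\int e^{\theta\cdot T}W$. Replacing $W$ by $C_t$ changes the first two derivatives of $l$ by $O(r_n)$. Thus the eigenvalues of $-\nabla^2l$ are bounded away from zero and infinity on $\Theta$. Moreover $\|\nabla l(\theta_t)\|\lesssim r_n$ on the event $\|\bar T-\int Tp_t\|\le r_n$, whose probability tends to one.

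It follows that $l(\theta)-l(\theta_t)\ge-K_1r_n^2$ for $\|\theta-\theta_t\|\le r_n$, and $l(\theta)-l(\theta_t)\le-(K_1+1)r_n^2$ for $\|\theta-\theta_t\|>Kr_n$, if $K$ is large. The latter set has conditional probability $O(r_n^{-d}e^{-nr_n^2})=o(1)$. □

We can now prove the lower bound.

**Theorem 1.** *Assume A1)–A3), and let $p_t$ be the curve fixed above. Let $1\le q\le\infty$ and $r_n=o(n^{-\gamma(q)})$. Then, for every sequence of priors $\Lambda_n$,*

$$
\int_{-1}^1E_t\tilde\Pi\{\|C-C_t\|_q\le r_n\mid X_{1:n}\}\,dt\to0.\tag{14}
$$

*Proof.* The integrand is bounded and $\dot s_t$ has finitely many zeros. It is therefore enough to treat a neighborhood of each point with $\dot s_t\ne0$. Replacing $f_0$ by $p_t$, we take that point to be $0$. The case $q>4$ follows from $q=4$.

Let $1<q\le4$. Since $\gamma(q)<1/2$, we may enlarge $r_n$ so that Lemma 2 applies, and add the condition $\|\theta-\theta_t\|\le Kr_n$ to the event. Then $V_{t,\omega}=f_\theta C/(f_{\theta_t}C_t)$ satisfies $\|V_{t,\omega}-1\|_q\lesssim r_n$. By (5), $V_{t',\omega}=V_{t,\omega}/\int p_{t'}V_{t,\omega}$. So $\omega$ belongs to

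$$
\Omega_n=\Big\{\omega:\sup_{|t'|\le1}\|V_{t',\omega}-1\|_q\le K'r_n\Big\}
$$

for some $K'$. For this set, $\kappa_2\lesssim r_n^{q\wedge2}$, $\kappa_3\lesssim r_n^{q\wedge3}$ and $\kappa_*\lesssim r_n^q$. With $\delta_n=Kr_n$, the expression in (10) is at most a constant times

$$
nr_n^{1+(q\wedge3)}+nr_n^{2+(q\wedge2)}+n^2r_n^{2+q+(q\wedge2)}.
$$

For $q\le2$ this tends to zero because $nr_n^{q+1}\to0$. For $2\le q\le4$ it does so because $nr_n^{2+q/2}\to0$ and $2+q/2\le\min(1+q,4)$. Proposition 2 now applies.

For $q=1$ we have $r_n=o(n^{-1/2})$, and the bound is the usual parametric one. Since $C_t\propto f_0e^{-s_t\cdot T}$, (4) shows that the events in (14) are disjoint for values of $t$ near $0$ that are a large multiple of $r_n$ apart. The laws of the sample at values of $t$ that are $O(r_n)$ apart differ by $o(1)$ in total variation, and hence so do the expected posteriors. The argument of (12) finishes the proof. □

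**Corollary 1.** *Assume A1)–A3). Let $\epsilon_n,\delta_n\to0$ with $n\delta_n\epsilon_n^2\to0$. For every sequence $\Lambda_n$, the limit (14) also holds for each of the following events:*

1. *$\{h(f_{\theta,W},p_t)\le\epsilon_n,\ \|\theta-\theta_t\|\le\delta_n\}$;*
2. *$\{h(f_{\theta,W},p_t)\le\epsilon_n,\ \|C-C_t\|_1\le\delta_n\}$, provided $\epsilon_n\le\delta_n$;*
3. *$\{h(C,C_t)\le r_n\}$, provided $r_n=o(n^{-1/3})$.*

*Proof.* On the first event, (5) gives $\int(\sqrt{V_{t',\omega}}-1)^2\lesssim\epsilon_n^2$ for all $|t'|\le1$. Let this bound define $\Omega_n$. Then $\kappa_2,\kappa_3,\kappa_*\lesssim\epsilon_n^2$, so (10) holds, and we localize as before.

On the second event, (4) gives

$$
\|\theta-\theta_t\|\lesssim\|(f_\theta-f_{\theta_t})C_t\|_1\le\|f_\theta(C_t-C)\|_1+\|f_{\theta,W}-p_t\|_1\lesssim\delta_n,
$$

so the first case applies.

On the third event, $\|C-C_t\|_1\lesssim r_n$. After enlarging $r_n$, Lemma 2 lets us assume $\|\theta-\theta_t\|\lesssim r_n$. Then $h(f_{\theta,W},p_t)\lesssim r_n$, and the first case applies again. □

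**Remark 1.** *Let $T,\log f_0\in\mathcal C^\beta$ with $\beta>1$. By part 3 and Proposition 1, the two-stage update with an ordinary Gaussian process prior is polynomially faster in Hellinger distance, along the curve $p_t$, than every formal posterior. Part 2 concerns the $L_1$ loss of De Blasi and Walker (2013). A formal posterior that estimates the densities $p_t$ at Hellinger rate $n^{-\beta/(2\beta+1)}$ cannot estimate their correction functions in $L_1$ at rate $o(n^{-1/(2\beta+1)})$. This bound gets worse as $\beta$ grows.* □

**Remark 2.** *Assumption A3) cannot be dropped. If it fails, then $C_t=C_0$ and $\int f_\theta C_0=1$ for all $a$, $t$ and $\theta$. The prior concentrated at $W=C_0$ then has no error along any of these curves.* □

## 4 Attainment via Random Coding

To attain (2), the prior on $W$ must make the formal posterior select a value of $\theta$ with $\nabla A(\theta)$ close to $\bar T$. We do this with long lists of small, rapidly oscillating factors. Whether a list contains a factor that fits the data depends sharply on $\bar T$. The two devices below come from random coding, as in Wyner's (1975) covering argument, and from the frozen phase of Derrida's (1981) random energy model. We prove all that we use about them.

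At first we suppose that each observation carries an independent uniform mark $U_i\in[0,1)^m$. The marks are removed in the proof of Theorem 2.

Write $|\cdot|_\infty$ for the maximum norm on $\mathbb R^d$, and rescale so that $|T|_\infty\le1$. Let $\mathcal M\subset\nabla A(\Theta)$ be compact, and let $\mathcal M_0$ be a compact subset of its interior. Set $r=n^{-1/4}$ if $q\ge4$. Otherwise set $r=M_nn^{-\gamma(q)}$, where $M_n\to\infty$ and $M_n\le\log n$.

**Proposition 3.** *For large $n$ there are an integer $m$ and finitely many labels $k$, each with a weight $w_k>0$, a point $\mu_k\in\mathcal M$ and a bounded measurable function $G_k\ge0$ on $I\times[0,1)^m$, with the following properties.*

1. *Each $G_k(x,\cdot)$ is a step function, depending continuously on $x$ in $L_1(du)$. Uniformly in $k$ and $x$,*
$$\int G_k(x,u)\,du=1,\qquad\|G_k(x,\cdot)-1\|_{L_q(du)}\lesssim r.$$
2. *The distribution $Q_2(k)\propto w_k\prod_iG_k(x_i,U_i)$ is well defined with probability tending to one. For every $K_n\to\infty$, $Q_2\{\|\mu_k-\bar T\|>K_nr\}\to0$ in probability. Both statements are uniform over $x_{1:n}$ with $\bar T\in\mathcal M_0$.*

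*Proof.* Put $\ell=r$ if $q\le2$, and $\ell=nr^4$ if $q>2$. In all cases $r\le\ell\le1$ for large $n$. For $q<4$ we have $\ell\to0$ and $nr^q\ell\to\infty$.

*1. Locating $\bar T$ to within order $\ell$.* For $q\ge4$ we have $\ell=1$. In that case we use a single center $c=0$ and omit the factors of this step.

Let $q<4$. For each of the $2d$ signed coordinate vectors $e$, put $b_e(y)=r^q(2+e\cdot y)$ and

$$
R_{e,j}(x,u)=\exp\{b_e(T(x))\}\;1\big[u_{e,j}\le\exp\{-b_e(T(x))\}\big],\qquad j\ge1,
$$

where the $u_{e,j}$ are distinct coordinates of the mark. These factors have mean one in $u$, and $\int|R_{e,j}-1|^q\,du\lesssim r^q$. A coarse label consists of a center $c\in\ell\mathbb Z^d\cap\mathcal M$ and indices $(j_e)$ satisfying

$$
\log j_e\le nb_e(c)+nr^q\ell\quad\text{for all }e.
$$

Its factor is $\prod_eR_{e,j_e}$. Only finitely many coordinates are used, although for the analysis we may imagine all of them present.

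The first $j$ with $\prod_iR_{e,j}(x_i,U_i)>0$, say $j_e^*$, is geometric with success probability $\exp\{-nb_e(\bar T)\}$. Hence, with probability tending to one,

$$
|\log j_e^*-nb_e(\bar T)|\le nr^q\ell/2\quad\text{for all }e.
$$

On this event, a center with $|c-\bar T|_\infty\le\ell/2$ has a coarse label of positive likelihood. Conversely, every center with such a label satisfies $|c-\bar T|_\infty\le3\ell/2$. At most $4^d$ centers satisfy this last inequality.

For $q\le2$, take these labels with $w_k=1$ and $\mu_k=c$. The proof is then complete.

*2. Locating $\bar T$ to within order $r$.* Let $q>2$ and $\sigma=\sqrt n\,r$, so that $\sigma\to\infty$. For each center $c$ and each $\mu\in r\mathbb Z^d\cap\mathcal M$ with $|\mu-c|_\infty\le2\ell$, put

$$
b(y)=r^2\{2d+1-(\mu-c)\cdot y/\ell\}.
$$

Then $b(y)\asymp r^2$ for $|y|_\infty\le1$. Define the continuous function $\alpha(x)\asymp r$ by

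$$
\cosh(\alpha/2)/\sqrt{\cosh\alpha}=\exp\{-b(T(x))\}.
$$

Using new coordinates $u_j$ of the mark, let

$$
S_{c,\mu,j}(x,u)=\frac{\exp\{\alpha(x)\,\mathrm{sign}(u_j-1/2)\}}{\cosh\alpha(x)},\qquad1\le j\le J=\lceil\sigma e^{nb(\mu)}\rceil.
$$

A full label $k$ is a coarse label together with a pair $(\mu,j)$. Set $\mu_k=\mu$ and $w_k=\exp(\|\mu-c\|^2/r^2)$, and let $G_k$ be the coarse factor times $S_{c,\mu,j}$. Property 1 holds because the factors are bounded and use distinct coordinates.

Given a coarse label, the $Q_2$-mass of $\mu$ is proportional to $\exp(\|\mu-c\|^2/r^2)\,Y_\mu$, where

$$
Y_\mu=\sum_{j\le J}L_j,\qquad L_j=\prod_iS_{c,\mu,j}(x_i,U_i).
$$

We will compare $\log Y_\mu$ with

$$
y_\mu=2n\{b(\mu)-b(\bar T)\}=2(\mu-c)\cdot(\bar T-\mu)/r^2,
$$

where the second equality uses $\ell=nr^4$. The weights were chosen to complete the square:

$$
\|\mu-c\|^2/r^2+y_\mu=\|\bar T-c\|^2/r^2-d_\mu,\qquad d_\mu=\|\mu-\bar T\|^2/r^2.\tag{15}
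$$

*3. Bounds for $Y_\mu$.* The $L_j$ are independent and identically distributed, with $E\sqrt{L_1}=e^{-nb(\bar T)}$. Let $P^*$ be the law of the marks tilted by $\sqrt{L_1}$. Under $P^*$, $\log L_1$ is a sum of independent terms of size $O(r)$. Its variance is of order $\sigma^2$, and its mean is

$$
\sum_i\{\alpha(x_i)\tanh(\alpha(x_i)/2)-\log\cosh\alpha(x_i)\}=O(nr^4)=O(1).
$$

The Berry–Esseen error is $O(n^{-1/2})=o(1/\sigma)$. So $P^*(y\le\log L_1\le y+1)$ is $\lesssim1/\sigma$ for all $y$, and is $\gtrsim1/\sigma$ for $|y|=O(\sigma)$. The first of these bounds gives, for every $y$,

$$
P(Y_\mu>e^y)\le J\,E\min(1,L_1e^{-y})=Je^{-nb(\bar T)-y/2}\,E^*e^{-|\log L_1-y|/2}\lesssim e^{(y_\mu-y)/2}.\tag{16}
$$

Now fix a center with $|c-\bar T|_\infty\le3\ell/2$. A grid point $\mu^*$ nearest to $\bar T$ is admissible for this center. It has $d_{\mu^*}\le d/4$ and $|y_{\mu^*}|\lesssim\ell/r=\sigma\sqrt\ell\le\sigma$. For fixed $K$ and large $n$, the second bound gives

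$$
J\,P(\log L_1\ge y_{\mu^*}-K)\ge c_0e^{K/2},
$$

where $c_0>0$ does not depend on $K$. By independence,

$$
P(\log Y_{\mu^*}<y_{\mu^*}-K)\le\exp(-c_0e^{K/2}).\tag{17}
$$

By (16), the probability that $\log Y_\mu>y_\mu+d_\mu/2$ for some $\mu$ with $d_\mu>K_n^2$ is at most a constant times $\sum_{d_\mu>K_n^2}e^{-d_\mu/4}$. This is the tail of a Gaussian sum over a unit lattice, so it tends to zero. Outside this event and the one in (17), identity (15) bounds the conditional mass of $\{d_\mu>K_n^2\}$ by

$$
e^{K+d/4}\sum_{d_\mu>K_n^2}e^{-d_\mu/2}\to0.
$$

Take a union bound over the at most $4^d$ centers, and let $K\to\infty$. This proves property 2. □

For $\beta,L>0$ and compact $\Theta_0\subset\Theta$, let

$$
\mathcal F=\{f\text{ a density}:\ \|\log f\|_{\mathcal C^\beta}\le L,\ \theta(f)\in\Theta_0\}.
$$

For integer $\beta$, the space $\mathcal C^\beta$ requires a Lipschitz derivative of order $\beta-1$. The class $\mathcal F$ is compact in the sup norm.

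**Theorem 2.** *Assume A1) and $T\in\mathcal C^\beta$. Let $1\le q\le\infty$, with $\beta\ge3/2$ if $q>2$. Suppose that*

$$
r_n\big/\max\{n^{-\gamma(q)},\,n^{-\beta/(2\beta+1)}\}\to\infty.
$$

*Then there are priors $\Lambda_n$, each supported on finitely many continuous functions with values in $(0,1)$, such that*

$$
\sup_{f\in\mathcal F}E_f\tilde\Pi\{\|C-f/f_{\theta(f)}\|_q>r_n\mid X_{1:n}\}\to0.
$$

*Proof.* Choose $r_n'\to0$ with $r_n'=o(r_n)$ that still satisfies the hypothesis on $r_n$. Apply Proposition 3 with $\mathcal M_0$ a neighborhood of $\nabla A(\Theta_0)$, and with $M_n$ growing so slowly that $r=o(r_n')$. We first treat the marked data, and then remove the marks.

*1. The marked model.* Let $\epsilon_n=n^{-\beta/(2\beta+1)}$. Let $\mathcal G\subset\mathcal F$ be an $\epsilon_n$-net for the sup norm of $\log f$, with $\log|\mathcal G|\lesssim n\epsilon_n^2$. For $g\in\mathcal G$ and $\mu\in\mathcal M$, define $\lambda(g,\mu)$ and $\tau(\mu)$ by

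$$
\int Tg_{\lambda(g,\mu)}=\mu=\nabla A(\tau(\mu)).
$$

The vector $\lambda(g,\mu)$ minimizes $\log\int ge^{\zeta\cdot T}-\zeta\cdot\mu$. This function is within $L$ of $A(\zeta)-\zeta\cdot\mu$, which is coercive uniformly over $\mu\in\mathcal M$. So $\lambda(g,\mu)$ exists and is uniformly bounded. Put

$$
W^0_{g,k}=g_{\lambda(g,\mu_k)}/f_{\tau(\mu_k)},\qquad W_{g,k}(x,u)=W^0_{g,k}(x)\,G_k(x,u),
$$

and give $(g,k)$ prior mass proportional to $w_k$.

Since $G_k$ has mean one in $u$, the density of a marked observation is $g_\zeta(x)G_k(x,u)$, where

$$
\zeta=\lambda(g,\mu_k)+\theta-\tau(\mu_k).
$$

All values of $\zeta$ lie in a fixed ball $B$ centered at zero. Let $Q_1$ be the posterior of $(g,\zeta)$ for the likelihood $\prod_ig_\zeta(X_i)$ and the uniform prior on $\mathcal G\times B$. The formal posterior of $(g,\zeta,k)$ has density proportional to $\pi(\theta)$ with respect to $Q_1\otimes Q_2$, where $\pi=0$ outside $\Theta$.

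By (a) and (b), $Q_1$ concentrates on $\|g_\zeta-f\|_2\lesssim\epsilon_n$, uniformly in $f$. Here we use that all the densities are uniformly bounded. For $q>2$, interpolation in a Hölder ball gives

$$
\|g_\zeta-f\|_q\lesssim\epsilon_n^{(\beta+1/q)/(\beta+1/2)}\le n^{-9/32-3/(16q)}\le n^{-\gamma(q)},
$$

because $\beta\ge3/2$. So, for every $q$, the set

$$
\Big\{\|g_\zeta-f\|_q\le r_n',\ \ \Big\|\mu_k-\int Tf\Big\|\le r_n'\Big\}\tag{18}
$$

has $Q_1\otimes Q_2$-mass tending to one in probability, uniformly in $f$.

On (18), relation (4) gives $\|\zeta-\lambda(g,\mu_k)\|\lesssim r_n'$ and $\|\tau(\mu_k)-\theta(f)\|\lesssim r_n'$. Hence $\|\theta-\theta(f)\|\lesssim r_n'$. In particular $\pi(\theta)$ is bounded below on (18), and it is bounded above everywhere. The formal posterior therefore also concentrates on (18). On that set $C(\cdot;\theta,W^0_{g,k})=g_\zeta/f_\theta$ satisfies

$$
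\|C(\cdot;\theta,W^0_{g,k})-f/f_{\theta(f)}\|_q\lesssim r_n'.\tag{19}
$$

*2. Removing the marks.* Fix $n$, and regard $[0,1)^m$ as a torus. Replace $G_k$ by $(1-\eta)\,G_k*\phi_\eta+\eta$, where the convolution is in $u$ and $\phi_\eta$ is a continuous probability density supported within $\eta$ of zero. The new functions are positive and jointly continuous, and retain the mean and norm bounds of Proposition 3.

As $\eta\to0$, the posterior of $(\theta,g,k)$ converges in total variation for almost every marked sample on which $Q_2$ is defined. The densities in $\mathcal F$ are uniformly bounded. By dominated convergence we can thus fix $\eta$ so that the expected mass of (18) decreases by at most $1/n$, for all $f\in\mathcal F$.

For an integer $N$, let $u_N(x)=(Nx,N^2x,\dots,N^mx)\bmod1$. For every continuous $\Phi$,

$$
\int\Phi(x,u_N(x))\,dx\to\iint\Phi(x,u)\,du\,dx\qquad(N\to\infty).\tag{20}
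$$

For a continuous function of $x$ times a character of the torus this is the Riemann–Lebesgue lemma. The general case follows by uniform approximation.

Put $W^N_{g,k}(x)=W_{g,k}(x,u_N(x))$, with the same prior masses as before. Suppose the data come from $f^{(N)}\in\mathcal F$, where $f^{(N)}\to f$ uniformly. By (20), the $n$ pairs $(X_i,u_N(X_i))$ converge in law to a marked sample from $f$. Also $\int f_\theta W^N_{g,k}\to\int f_\theta W^0_{g,k}$, uniformly in $\theta$. The posterior density of $(\theta,g,k)$ is a bounded continuous function of the $n$ pairs, and it converges uniformly to that of the marked model. Hence the expected posteriors converge in total variation. By compactness of $\mathcal F$, the convergence is uniform in $f$.

Take $N$ so large that this error is at most $1/n$, and that $\|G_k(\cdot,u_N(\cdot))-1\|_q\lesssim r$ for all $k$. The latter is possible by (20) for finite $q$, and is automatic for $q=\infty$. Then

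$$
\|C(\cdot;\theta,W^N_{g,k})-C(\cdot;\theta,W^0_{g,k})\|_q\lesssim r.
$$

Together with (19), this bounds the error on (18) by $O(r_n')=o(r_n)$. Finally, rescale each $W^N_{g,k}$ to take values in $(0,1)$, which does not affect (1), and let $\Lambda_n$ be the resulting prior. □

**Remark 3.** *Suppose some $f_0$ satisfying A3) has $\|\log f_0\|_{\mathcal C^\beta}<L$ and $\theta(f_0)$ in the interior of $\Theta_0$. Then $\mathcal F$ contains the curve of Theorem 1 for small $a$. For $\beta\ge3/2$, the two theorems identify $\gamma(q)$ as the exact optimal exponent of the formal posterior on $\mathcal F$, for every $q$. In $L_2$, the usual rate $n^{-\beta/(2\beta+1)}$ can be reached, up to an arbitrarily slowly diverging factor, if and only if $\beta\le1$.* □

## 5 Conclusions

For exponential families, the departure from Bayes' rule proposed by De Blasi and Walker (2013) is not needed for consistency on Hölder classes, provided the prior may depend on $n$. It is needed for fast rates when $\theta$ and $W$ are independent a priori. The three regimes in (2) correspond to three constructions. Letting $W$ nearly vanish on small sets is optimal for $q\le2$, small oscillations are optimal for $q\ge4$, and a combination of the two is optimal in between.

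Prior independence is essential to the lower bound. Without it, one could draw a density $f$ from a prior on $\mathcal F$ and set $\theta=\theta(f)$ and $W\propto f/f_\theta$. This imposes $\int W\nabla_\theta f_\theta=0$, the analogue of the constraint of Plumlee (2017). In linear regression such a constraint does not involve $\theta$. In the density model it does, even for an exponential family.

The priors of Theorem 2 serve to show that the lower bound is sharp, and are not intended for computation. We have not shown that a single prior, not depending on $n$, attains (2), and we have not treated parametric families that are not exponential.
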